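# MULTI-WAY SEARCH TREES WITHIN o(1) PAGE ACCESSES OF OPTIMAL, IN LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $N$ sorted keys with arbitrary nonnegative key and missing-key weights, and any page capacity $m$, we construct in time $O(N)$ a multi-way search tree whose expected number of page accesses exceeds the minimum by at most $(\log N)^{-1/4}$. Any prescribed excess $0<\varepsilon\le1$ can be achieved in time $O(N\varepsilon^{-2}\log^{11}(2/\varepsilon))$. Both algorithms are deterministic, assume unit-cost arithmetic, and have bounds independent of $m$. We also show that time $N^{1+o(1)}\varepsilon^{-\gamma}$, for all $m$ and $\varepsilon$, would allow triangles in $n$-vertex graphs to be detected in time $n^{2+2\gamma+o(1)}$.

**Key words.** algorithms, weighted multi-way search trees, approximation schemes, dynamic programming

## 1. Introduction

A search tree kept in secondary storage holds up to $m$ keys on each page, and is judged by the expected number of pages that a search reads. Gotlieb [7] showed how to find an optimal tree on $N$ keys in time $O(N^3\log m)$. He also showed that the monotonicity behind Knuth's quadratic algorithm for binary trees [11] survives when the missing-key weights vanish, but fails in general. For a file large enough to need secondary storage, even quadratic time is too much.

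We show that linear time suffices, for all weights and all page capacities, if the expected number of accesses may exceed the optimum by an amount that tends to zero with $N$. Section 2 defines the problem and the unit-cost model, and recalls the exact recurrence. Section 3 confines the recurrence to a sparse family of key ranges and achieves excess $\varepsilon$ in time $O(N\varepsilon^{-2}\log^{11}(2/\varepsilon))$ (Theorem 1). Its correctness rests on a "grid property" (Theorem 4, proved in § 6), which holds with or without monotonicity. Section 4 obtains excess $(\log N)^{-\alpha}$, for any fixed $0<\alpha<1/3$, in time $O(N)$ (Theorem 2). Section 5 gives a reduction from triangle detection, with $m$ of order $\sqrt N$, as evidence that some power of $1/\varepsilon$ is necessary (Theorem 3).

Exact algorithms for multi-way trees were also given by Itai [9] and by Vaishnavi, Kriegel and Wood [15]. Subcubic min-plus multiplication is now available for polynomially bounded integers [2], but any method that tabulates all key ranges is at least quadratic. Fast heuristics are due to Mehlhorn [14] for binary trees and to Bose and Douïeb [5] for multi-way trees. Their guarantees are stated in terms of entropy and do not give a small excess over the optimum. Indeed, Allen [1] showed that the excess of several standard binary heuristics is not bounded by any constant.

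The closest earlier result is Larmore's [12], which gives excess $o(1)$ for *binary* trees in time $O(N^{1.6})$; see also [10]. Levcopoulos, Lingas and Sack [13] obtain a *factor* $1+\varepsilon$ in linear time for binary trees with zero key weights. Theorem 2 reduces Larmore's exponent to 1 and covers every $m$. For $m\ge2$ and general weights we know of no earlier subquadratic algorithm with vanishing excess. Zero key weights give the special case of $(m+1)$-ary alphabetic codes, surveyed in [6].

Several ingredients are borrowed. Building a page by repeated halving comes from [9] and [7, § 4]. Laying the keys along a line by weight is the idea behind bisection trees [14]. Grids whose spacing depends on the size of the subproblem resemble Arora's portals [4]. Geometric decay of subtree weights is known for optimal binary trees [8], and the tabulation in § 4 is the method of [3].

## 2. The problem

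Number the keys $1,\dots,N$ in order, where $N\ge2$, and add sentinels $0$ and $N+1$. Key $h$ has weight $p_h\ge0$. The *gap* between $h$ and $h+1$ has missing-key weight $q_h\ge0$, for $0\le h\le N$. The total weight is $W>0$. We may assume $1\le m\le N$, and we put $t=m+1$.

For $i<j$, the *range* $(i,j)$ consists of the keys $i+1,\dots,j-1$ and the gaps $i,\dots,j-1$. Its weight is $w(i,j)$. It is *empty* if it has no keys. A tree on an empty range is a leaf. A tree on a nonempty range consists of a root page holding between 1 and $m$ of its keys, together with a tree on each range into which those keys divide it.

The *cost* of a tree is the sum, over its pages, of the weights of their ranges. Equivalently, put the root at level 1, give each key the level of its page and each gap the level of the deeper of its neighboring keys, and sum weight times level. Let $c(i,j)$ be the least cost of a tree on $(i,j)$, and let $\mathrm{OPT}=c(0,N+1)$. The *excess* of a tree $T$ on all the keys is
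$$(\operatorname{cost}(T)-\mathrm{OPT})/W,$$
the expected number of additional page accesses per search. Since $\mathrm{OPT}\ge W$, a tree of excess $\varepsilon$ is also within a factor $1+\varepsilon$ of optimal.

We use a random access machine with $O(\log N)$-bit addresses. Arithmetic and comparisons on weights take unit time, as does taking the integer part of a number of magnitude $N^{O(1)}$. Logarithms are to base 2.

A tree $T$ can be *restricted* to a subrange $(a,b)$ by deleting the keys outside it and dropping the pages that become empty. The result is a tree on $(a,b)$, since a dropped page has at most one child whose subtree contains surviving keys. The range of a surviving page is the intersection of its old range with $(a,b)$. Hence the restrictions of $T$ to disjoint ranges together cost at most $\operatorname{cost}(T)$.

Let $c_k(i,j)$ be the least total cost of the trees on the pieces obtained by removing at most $k-1$ *separator* keys from $(i,j)$. Thus $c_1=c$. Restriction gives the following.

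LEMMA 1. *We have $c(i,h)+c(h,j)\le c(i,j)$ for $i<h<j$. Also, $c_k$ does not increase when a range is replaced by a subrange.*

Call $(i,j,k)$ a *state*. It is *trivial* if $j-i\le k$. In that case every key can be a separator, and $c_k(i,j)=0$. A nontrivial state is a *page state* if $k=1$, and a *split state* if $k\ge2$. These satisfy, respectively,
$$c_1(i,j)=w(i,j)+c_t(i,j),\tag{1}$$
$$c_k(i,j)=\min_{i<h<j}\bigl\{c_{\lfloor k/2\rfloor}(i,h)+c_{\lceil k/2\rceil}(h,j)\bigr\}.\tag{2}$$
Both follow from Lemma 1, which says that adding a separator never hurts. In (2), for instance, we may use exactly $k-1$ separators and let $h$ be the $\lfloor k/2\rfloor$th.

A *derivation* expands a state by (1) and (2), choosing some $h$ at each split state, until only trivial states remain. A derivation of $(i,j,1)$ describes a tree on $(i,j)$ whose pages correspond to its page states. Every split consumes a key, so the tree can be written out in time linear in its number of keys.

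Starting from $(0,N+1,1)$, the only values of $k$ that occur are of the form $\lfloor t/2^d\rfloor$ or $\lceil t/2^d\rceil$. Of these, $O(r)$ are below $2^r$. Evaluating (1) and (2) on all ranges is, apart from notation, the cubic algorithm of [7, § 4].

## 3. A sparse dynamic program

Scale the weights so that $W=N$. Give key $h$ the integer *mass*
$$\mu_h=1+\lfloor q_{h-1}+p_h+q_h\rfloor,$$
and let $\mu(i,j)$ be the total mass of the keys of $(i,j)$. The mass of a nonempty range is at least its weight and at least its number of keys. The mass $U$ of all the keys is at most $3N$. A nonempty range, or a state on it, has *scale* $r\ge1$ if
$$2^{r-1}\le\mu(i,j)<2^r.$$

Cut the integers $0,\dots,U-1$ into consecutive *cells* of lengths $\mu_1,\dots,\mu_N$, one for each key. Fix $0<\eta\le1/8$, and let $g_r$ be the largest power of two not exceeding $\max\{1,\eta2^r/r^5\}$. The *grid* $G_r$ consists of the two sentinels and the keys whose cells contain a multiple of $g_r$.

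We have $g_r=1$ for $r\le7$, and $2^r/r^5$ increases from $r=7$ on. So $g_r$ divides $g_{r+1}$, and $G_1\supseteq G_2\supseteq\cdots$. Since $g_r\le2^{r-1}$, every range of scale $r$ contains a key of $G_r$. If such a range has mass $\mu$, then
$$g_r-1\le 2\eta\mu/r^5.\tag{3}$$

A *grid derivation* is one in which every split state of scale $r$ chooses its key $h$ from $G_r$. Our algorithm finds a cheapest grid derivation of $(0,N+1,1)$. It evaluates (1) and (2) recursively, with $h$ so restricted, and stores each value for reuse. In § 6 we prove the

*Grid property.* Some grid derivation of $(0,N+1,1)$ costs at most $\mathrm{OPT}+621\eta N$.

THEOREM 1. *For all nonnegative weights, all $m\ge1$ and all $0<\varepsilon\le1$, a tree of excess at most $\varepsilon$ can be constructed in time $O(N\varepsilon^{-2}\log^{11}(2/\varepsilon))$, using $O(N\varepsilon^{-1}\log^{6}(2/\varepsilon))$ storage locations. The implied constants are absolute.*

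*Proof.* Take $\eta=\varepsilon/700$. The grid property bounds the excess, so it remains to count steps.

Call a range $(i,j)$ of scale $r$ *admissible* if $i,j\in G_r$. The range $(0,N+1)$ is admissible. Because the grids are nested, splitting an admissible range of scale $r$ at a key of $G_r$ gives two ranges that are empty or admissible. Thus no other nonempty ranges are reached.

Put $B_r=2^r/g_r$, so that
$$B_r\le\min\{2^r,\;2r^5/\eta\}.$$
A range of scale $r$ contains at most $B_r$ keys of $G_r$. For each scale that occurs, $|G_r|=O(NB_r/2^r)$. Each member of $G_r$ is the left end of at most $B_r+1$ admissible ranges of scale $r$. Each such range carries $O(r)$ nontrivial states, since these have $k<2^r$. Each state examines at most $B_r$ choices.

A state can be located in constant time. Prefix sums give its weight and mass, and a table of size $U$ gives its scale. For each key we store its position in every grid containing it. A state is then addressed by its scale $r$, the position of $i$ in $G_r$, the offset of $j$ from that position, and the rank of $k$ among the values that occur. The grids themselves are read off an array that maps each integer below $U$ to its cell.

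Apart from $O(N)$ preprocessing, the time and storage are therefore
$$O\Bigl(N\sum_r r2^{-r}B_r^3\Bigr)\quad\text{and}\quad O\Bigl(N\sum_r r2^{-r}B_r^2\Bigr).\tag{4}$$
Let $s$ be the least positive integer with $\eta2^s\ge s^5$. Then $s=O(\log(1/\eta))$ and $2^s=\Theta(s^5/\eta)$. Use $B_r\le2^r$ for $r<s$ and $B_r\le2r^5/\eta$ for $r\ge s$. The first sum is
$$O(s4^s+\eta^{-3}s^{16}2^{-s})=O(\eta^{-2}s^{11}),$$
and the second is $O(s2^s+\eta^{-2}s^{11}2^{-s})=O(\eta^{-1}s^6)$. $\square$

## 4. Two refinements

Nearly all the work in (4) is done on ranges of small mass. After rounding, few such ranges are distinct, and they can be solved in advance.

THEOREM 2. *Fix $0<\alpha<1/3$. For all nonnegative weights and all $m\ge1$, a tree of excess at most $(\log N)^{-\alpha}$ can be constructed in $O(N)$ time and storage. The implied constant depends only on $\alpha$.*

*Proof.* We may assume that $N$ is large, since bounded instances can be solved exactly. Put $\varepsilon=(\log N)^{-\alpha}$ and $\eta=\varepsilon/700$. Fix $\beta$ with $3\alpha<\beta<1$, and let $r_0=\lceil\beta\log\log N\rceil$ and $S=2^{r_0}$. Call a nontrivial state *small* if its scale is at most $r_0$. Its range has fewer than $S$ keys, and all its weights are less than $S$.

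Represent a weight $x$ by the digit $\min\{\lceil S^2x\rceil,S^3\}$, read as a multiple of $S^{-2}$. Let $\operatorname{code}(i)$ be the integer whose digits in base $S^3+1$ represent
$$q_i,\;p_{i+1},\;q_{i+1},\;\dots,\;p_{i+S},\;q_{i+S},$$
with zeros past the end of the input. There are $2^{O(S\log S)}=N^{o(1)}$ possible codes. Each $\operatorname{code}(i+1)$ follows from $\operatorname{code}(i)$ in constant time.

For every possible code, solve the $S$-key instance it describes by the exact recurrence, and record all values and choices. This takes time $N^{o(1)}$.

Now run the algorithm of § 3, but answer each small state $(i,j,k)$ by looking up the state $(0,j-i,k)$ of the instance $\operatorname{code}(i)$. Grids and stored values are needed only for $r>r_0$. By (4), the work on those scales is
$$O\Bigl(N\eta^{-3}\sum_{r>r_0}r^{16}2^{-r}\Bigr)=O\bigl(N(\log N)^{3\alpha-\beta}(\log\log N)^{16}\bigr)=o(N).$$
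Preprocessing and writing out the tree take time $O(N)$.

The weights of a small state are only rounded upward, so the true cost of the output is at most the value computed. A small state with $\nu$ keys yields at most $\nu$ pages, and the range of each has at most $2S$ keys and gaps. Its tabulated value therefore exceeds its true optimum by at most $2\nu/S$.

Take the derivation supplied by the grid property, and cut each branch at its first small state. The ranges of these states are disjoint. Hence the value computed is at most
$$\mathrm{OPT}+621\eta N+2N/S,$$
which is at most $\mathrm{OPT}+\varepsilon N$ for large $N$. $\square$

If only the optimal cost is wanted, for example to choose a page size, the weights need not be held in memory.

COROLLARY. *Given $N$, $W$, $m$ and $0<\varepsilon\le1$, a number between $\mathrm{OPT}$ and $\mathrm{OPT}+\varepsilon W$ can be computed in one left-to-right pass over the weights, using $O(\varepsilon^{-2}\log^{13}N)$ storage locations.*

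*Proof.* Evaluate the states on admissible ranges $(i,j)$ in order of increasing $j$, then decreasing $i$, with $k=1$ last. Call $i<j$ *live at $j$* if $i=j-1$, or if $i\in G_r$ for the scale $r$ of $(i,j)$. Since the grids are nested, an index that ceases to be live never becomes live again. Each scale contributes at most $B_r+1$ live indices, so there are $O(\varepsilon^{-1}\log^6N)$ in all.

When $(i,j,k)$ is evaluated, $i$ and all permitted choices of $h$ are live at $j$. It is therefore enough to keep the cell and prefix weight of $j$ and of each live index, and $O(\log N)$ values for each pair of these indices. $\square$

## 5. The cost of high accuracy

It is natural to ask whether the factor $\varepsilon^{-2}$ in Theorem 1 could be replaced by a power of $\log(1/\varepsilon)$. The missing-key weights that defeat monotonicity in [7] are also an obstacle here. Moving $e$ consecutive keys down from a bottom page moves $e+1$ gaps, so each such move carries a fixed charge. We use this charge to test the edges of a graph. The weights in this section are not scaled.

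THEOREM 3. *From a simple graph with $n$ vertices one can construct, in time $O(n^2)$, an integer $\theta$ and an instance with $N\le240n^2$, $m=16n-1$ and integer weights of total $W\le17N$, such that $\mathrm{OPT}\le\theta$ if and only if the graph has a triangle.*

*Consequently, if for some constant $\gamma\ge0$ excess $\varepsilon$ can be achieved in time $N^{1+o(1)}\varepsilon^{-\gamma}$ for all $m$ and $\varepsilon$, then triangles can be detected in time $n^{2+2\gamma+o(1)}$.*

*Proof.* The second statement follows from the first by taking $\varepsilon=1/(18N)$, since costs are integers.

*Construction.* Let the vertices be $1,\dots,n$. Put
$$t=16n,\qquad R=t-n-2,\qquad N=(R+1)t+3n.$$
Define $f$ on pairs of integers as follows. For each vertex $z$ put $f(z,z)=1$, and for each neighbor $v$ of $z$ put
$$f(z,n+v)=-1,\qquad f(n+z,n+v)=1,\qquad f(n+z,2n+v)=-1.$$
All other values are zero.

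For $0\le\tau\le R+1$ and $1\le x\le3n$, key $\tau t+x$ has weight $12+f(\tau,x)-f(\tau-1,x)$. The remaining keys are *padding* and have weight 10. All key weights lie in $[10,14]$. The first $n$ gaps and the last $n$ gaps are *heavy* and have weight $6t$. The other gaps have weight 2. Then $W\le16N+2+12nt\le17N$. Set
$$\theta=2W+24n-12m-6t(n+1).$$

The root keys of any tree divide $[0,N+1]$ into at most $t$ *steps*. A step of length $\ell>t$ forces at least $\ell-t$ keys, and hence at least $\ell-t+1$ gaps, below level 2. Let $J$ be the number of these long steps, and let $E$ be the sum of $\ell-t$ over them. Let $P$ be the weight of the root keys, and let $Q$ be the weight of the gaps that form steps of length 1. Comparing every level with 2 gives
$$\operatorname{cost}\ge2W+12E+2J-P-Q.\tag{5}$$
Since $f(0,\cdot)=f(R,\cdot)=0$, any integers $x_0,\dots,x_{R+1}$ satisfy
$$\sum_{\tau=1}^{R}\bigl(f(\tau,x_\tau)-f(\tau-1,x_\tau)\bigr)=\sum_{\tau=0}^{R}\bigl(f(\tau,x_\tau)-f(\tau,x_{\tau+1})\bigr).\tag{6}$$

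*A triangle gives cost $\theta$.* Let $u,v,z$ be a triangle. Put $x_\tau=u$ for $\tau\le u$, put $x_\tau=n+v$ for $u<\tau\le n+z$, and put $x_\tau=2n+u$ thereafter. Place on the root the first $u$ keys, the last $n+1-u$ keys, and the keys $\tau t+x_\tau$ for $1\le\tau\le R$. These are $m$ keys in all.

Here $E=2n$, $J=2$ and $Q=6t(n+1)$, and (6) gives $P=12m+4$. So the right side of (5) equals $\theta$. Each long step has $\ell-t<2n$ and contains $13n$ consecutive padding keys. Put $\ell-t$ consecutive padding keys of that step on one page at level 3, and put all remaining keys at level 2. Then (5) holds with equality.

*Cost at most $\theta$ gives a triangle.* Take a tree of cost at most $\theta$. Let $b$ be the number of steps that consist of a single heavy gap, and call the other steps *ordinary*. Since $P\le14m$ and $Q\le6tb+2t$, inequality (5) gives
$$12(E-2n)-6t(b-n-1)<4t.\tag{7}$$
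If $b\le n$, the left side is at least $6t-24n>4t$. Hence $b\ge n+1$.

Add ordinary steps of length zero until there are $t$ steps in all. Let $D$ be the sum of $t-\ell$ over the ordinary steps with $\ell<t$. The ordinary lengths sum to $N+1-b$, so
$$E-D=N+1-b-t(t-b)=2n+(b-n-1)(t-1).$$
Thus (7) reads $12D+(b-n-1)(6t-12)<4t$. It follows that $b=n+1$, $D<t/3$ and $E=2n+D$. In particular, all $R+1$ ordinary steps are longer than $2t/3>n$, and $Q=6t(n+1)$.

No ordinary step fits within either run of heavy gaps. So for some $1\le u\le n$, the heavy steps are the first $u$ and the last $n+1-u$. Write the ends of the ordinary steps as $\tau t+x_\tau$, for $0\le\tau\le R+1$. Then $x_0=u$ and $x_{R+1}=2n+u$.

The sequence $x_\tau$ has $J$ increases, and its decreases total $D$. Hence $-t/3<x_\tau<3n+t/3$, and key $\tau t+x_\tau$ is padding unless $1\le x_\tau\le3n$. In either case its weight is at most $12+f(\tau,x_\tau)-f(\tau-1,x_\tau)$. The first $u$ keys and the last $n+1-u$ keys have weight 12. By (5) and (6),
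$$0\ge\operatorname{cost}-\theta\ge12D+2J-\sum_{\tau=0}^{R}\bigl(f(\tau,x_\tau)-f(\tau,x_{\tau+1})\bigr).$$

An index $\tau$ with $x_{\tau+1}=x_\tau$ contributes zero to the right side. A decrease contributes at least 10. An increase contributes at least zero, with equality only if $f(\tau,x_\tau)=1$ and $f(\tau,x_{\tau+1})=-1$. So every change is an increase of this last kind.

By the definition of $f$, the first change goes from $u$ to $n+v$ for a neighbor $v$ of $u$. The second goes to $2n+y$, where $v$ and $y$ have a common neighbor $z$. No further change is possible. Hence $y=u$, and $u,v,z$ is a triangle. $\square$

A nearly linear algorithm with polylogarithmic dependence on $1/\varepsilon$ would thus detect triangles in time $n^{2+o(1)}$, which is not known to be possible. A combinatorial algorithm with $\gamma<1/2$ would, by [16], refute the conjecture that Boolean matrix multiplication has no truly subcubic combinatorial algorithm.

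## 6. Proof of the grid property

We return to the scaling $W=N$ and the notation of § 3.

DEFINITION. The *regret* of the choice $h$ at a split state $(i,j,k)$ is
$$c_{\lfloor k/2\rfloor}(i,h)+c_{\lceil k/2\rceil}(h,j)-c_k(i,j).$$

By (1) and (2), the cost of a derivation exceeds the optimum for its initial state by exactly the sum of its regrets.

*Proof outline.* We first show that weight halves every four levels in any tree, up to a term that measures how far the tree is from optimal (Lemma 2). This bounds the cost of extending a range (Lemma 3), and hence the regret of moving an optimal choice to the grid (Lemma 4). The difficulty is that a derivation might stay at one scale for a long time and accumulate regret. A second use of Lemma 2 shows that after $O(r)$ pages at scale $r$, the remaining weight is so small that simple bisection is good enough (Lemma 5). The regret charged to each key then forms a convergent series over the scales.

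LEMMA 2. *Let $T$ be any tree on $(i,j)$, and let $(a,b)$ be the range of a page at level 5. Then*
$$4w(a,b)\le2w(i,j)+\operatorname{cost}(T)-c(i,j).$$

*Proof.* Restrict $T$ to $(i,a)$, $(a,b)$ and $(b,j)$, omitting the first if $a=i$ and the last if $b=j$. The four ancestors of the page contain $(a,b)$ in their ranges but hold none of its keys. So the restrictions together cost at most $\operatorname{cost}(T)-4w(a,b)$.

Join the restrictions into a tree on $(i,j)$ using at most two new one-key pages, holding $a$ and $b$. Each new page costs at most $w(i,j)$, and the resulting tree costs at least $c(i,j)$. $\square$

LEMMA 3. *Let $i<j<j'$ and $\mu(i,j')<2^r$, and put $g=\mu_j+\cdots+\mu_{j'-1}$. Then for every $k$,*
$$c_k(i,j')\le c_k(i,j)+6rg.$$
*The symmetric statement holds for an extension to the left.*

*Proof.* Only the last piece of an optimal partition need be extended, so we may assume $k=1$. Take an optimal tree on $(i,j)$ and follow the path to its last gap.

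If this path has a page at level $4r+1$, let $(a,j)$ be the range of that page. Subtrees of an optimal tree are optimal, so $r$ applications of Lemma 2 give
$$w(a,j)\le2^{-r}w(i,j)<1\le g.$$
Otherwise let $(a,j)=(j-1,j)$ be the range of the final leaf. In both cases $w(a,j')\le2g$.

Replace the subtree on $(a,j)$ by a tree on $(a,j')$ with at most $r$ levels. Such a tree exists because there are fewer than $2^r$ keys, and it costs at most $2rg$. There are at most $4r$ pages above it, and the range of each gains weight at most $g$. $\square$

Put $e_r=6r(g_r-1)$. By (3), every range of scale $r$ and mass $\mu$ satisfies
$$e_r\le12\eta\mu/r^4.\tag{8}$$

LEMMA 4. *Every split state of scale $r$ has a choice in $G_r$ with regret at most $e_r$.*

*Proof.* Let $h$ be an optimal choice at $(i,j,k)$, and suppose $h\notin G_r$. Take a key $h'\in G_r$ in the range with no grid key between it and $h$. By symmetry assume $h'>h$.

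The cells of $h,\dots,h'-1$ are consecutive and contain no multiple of $g_r$. So these keys have total mass at most $g_r-1$. Replacing $h$ by $h'$ raises the first term of (2) by at most $e_r$, by Lemma 3. It does not raise the second term, by Lemma 1. $\square$

LEMMA 5. *Every page state $(i,j,1)$ of scale $r$ has a grid derivation of cost at most $3r\,w(i,j)$.*

*Proof.* Consider any split state, of scale $r'$ and mass $\mu$, whose cells cover $A,\dots,A+\mu-1$. Let $z$ be the largest multiple of $g_{r'}$ not exceeding $A+\lfloor\mu/2\rfloor$. By (3), $g_{r'}-1\le\mu/4$. Hence $z\ge A$, and splitting at the key whose cell contains $z$ leaves mass at most $3\mu/4$ on each side.

Make this choice at every split state. A page at level $\ell$ then has mass less than $2^r(3/4)^{\ell-1}$. Its mass is also at least 1, so $\ell\le3r$. Each level costs at most $w(i,j)$. $\square$

We can now prove the property used in § 3.

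THEOREM 4. *For all nonnegative weights with $W=N$, all $m\ge1$ and all $0<\eta\le1/8$, some grid derivation of $(0,N+1,1)$ costs at most $\mathrm{OPT}+621\eta N$.*

*Proof.* Call a page state of scale $r$ *light* if its range has weight at most $3re_r$. Expand $(0,N+1,1)$ from the top, making the choice of Lemma 4 at every split state, and stop each branch at its first light page state. Call this partial derivation $\mathcal D$. Complete the light states by Lemma 5.

The result is a grid derivation. Its cost exceeds OPT by at most the cost of the trees on the light states plus the sum of the regrets in $\mathcal D$. We bound these two amounts separately.

*Light states.* By Lemma 5 and (8), the tree on a light state of scale $r$ and mass $\mu$ costs at most $9r^2e_r\le108\eta\mu$. The light states of $\mathcal D$ have disjoint ranges, so they contribute at most $108\eta U$.

*Regrets.* Fix a key $x$. The states of $\mathcal D$ whose ranges contain $x$ form a path, along which the scale never increases. Fix $r$ with $e_r>0$, and consider the part of this path that has scale $r$. We claim that it contains at most $5r^2$ split states.

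First, a run of consecutive split states in this part has length at most $r$. The run begins with $k<2^r$, each step replaces $k$ by at most $\lceil k/2\rceil$, and a split state has $k\ge2$.

Next, let $w_0,w_1,\dots$ be the weights of the successive page states in this part that are not light. Suppose $w_{a+4}$ exists. Derive the $a$th of these states by following $\mathcal D$ along the path to the $(a+4)$th, and choosing optimally everywhere else. The resulting tree has the $(a+4)$th page at level 5. Its only nonzero regrets lie in four runs of scale $r$, so they total at most $4re_r$. Lemma 2 gives $w_{a+4}\le w_a/2+re_r$, that is,
$$w_{a+4}-2re_r\le\tfrac12\,(w_a-2re_r).$$

Since $w_0<2^r$, the existence of $w_{4r}$ would imply $w_{4r}-2re_r<1$. But a page state that is not light has $w_a-2re_r>re_r\ge1$. So this part of the path has at most $4r$ page states that are not light. A light state ends the path, so there are at most $4r+1$ runs of split states. The claim follows, because $(4r+1)r\le5r^2$.

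Now distribute the regret of each split state among the keys of its range, in proportion to their masses. By (8), a state of scale $r$ charges key $x$ at most $12\eta\mu_x/r^4$, and it charges nothing if $e_r=0$. The total charge to $x$ is at most
$$\sum_{r\ge1}5r^2\cdot\frac{12\eta\mu_x}{r^4}=10\pi^2\eta\mu_x<99\eta\mu_x.$$
The regrets in $\mathcal D$ therefore sum to at most $99\eta U$.

The two contributions together are at most $207\eta U\le621\eta N$. $\square$

## 7. Conclusion

Monotonicity speeds up the dynamic program by locating the best split. The grid property instead shows that an approximate location is enough, and it holds for all weights and page capacities. The relative precision required grows only polylogarithmically with the mass of a range, while the number of ranges falls almost in proportion to that mass. Both the error and the work therefore sum over the scales without a factor depending on $N$ or $m$.

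We have not tried to make the constants small, and Theorem 2 is an asymptotic result. For combinatorial algorithms that are nearly linear in $N$, the best exponent of $1/\varepsilon$ is at most 2 and, under the conjecture cited in § 5, at least $1/2$. We leave its value open.

## REFERENCES

[1] B. Allen, *On the costs of optimal and near-optimal binary search trees*, Acta Informat., 18 (1982), pp. 255–263.

[2] J. Alman and V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783, 2026.

[3] V. L. Arlazarov, E. A. Dinic, M. A. Kronrod and I. A. Faradžev, *On economical construction of the transitive closure of a directed graph*, Soviet Math. Dokl., 11 (1970), pp. 1209–1210.

[4] S. Arora, *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems*, J. ACM, 45 (1998), pp. 753–782.

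[5] P. Bose and K. Douïeb, *Efficient construction of near-optimal binary and multiway search trees*, Proc. 11th WADS, 2009, pp. 230–241.

[6] R. Bruno, R. De Prisco and U. Vaccaro, *Old and new results on alphabetic codes*, arXiv:2504.05959, 2025.

[7] L. Gotlieb, *Optimal multi-way search trees*, SIAM J. Comput., 10 (1981), pp. 422–433.

[8] D. S. Hirschberg, L. L. Larmore and M. Molodowitch, *Subtree weight ratios for optimal binary search trees*, Technical Report 86-02, University of California, Irvine, 1986.

[9] A. Itai, *Optimal alphabetic trees*, SIAM J. Comput., 5 (1976), pp. 9–18.

[10] M. Karpinski, L. L. Larmore and W. Rytter, *Sequential and parallel subquadratic work algorithms for constructing approximately optimal binary search trees*, Proc. 7th ACM–SIAM Symposium on Discrete Algorithms, 1996.

[11] D. E. Knuth, *Optimum binary search trees*, Acta Informat., 1 (1971), pp. 14–25.

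[12] L. L. Larmore, *A subquadratic algorithm for constructing approximately optimal binary search trees*, J. Algorithms, 8 (1987), pp. 579–591.

[13] C. Levcopoulos, A. Lingas and J.-R. Sack, *Heuristics for optimum binary search trees and minimum weight triangulation problems*, Theoret. Comput. Sci., 66 (1989), pp. 181–203.

[14] K. Mehlhorn, *A best possible bound for the weighted path length of binary search trees*, SIAM J. Comput., 6 (1977), pp. 235–239.

[15] V. K. Vaishnavi, H. P. Kriegel and D. Wood, *Optimum multiway search trees*, Acta Informat., 14 (1980), pp. 119–133.

[16] V. Vassilevska Williams and R. R. Williams, *Subcubic equivalences between path, matrix, and triangle problems*, J. ACM, 65 (2018), Article 27.
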